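# Exponential Convergence of Random Feature Solvers for Nonlinear PDEs: From Critical Points to Nondegenerate Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Luo proved that a two-layer random feature solver for a nonlinear partial differential equation (PDE) converges to a critical point of its loss when the boundary has a flat piece. Their rate depends on an unknown Łojasiewicz exponent, and saddle points are not excluded. We remove the flatness assumption, allow any depth, and strengthen the conclusion. For a polynomial PDE, $m$ trainable weights and at least $m$ random boundary collocation points, the loss is almost surely coercive and Morse, for every fixed choice of data. Gradient flow and implicit gradient descent with any step size then converge exponentially, and from almost every starting point the limit is a nondegenerate local minimizer. The threshold $m$ is sharp. With $2m$ points the result extends to analytic nonlinearities, and to $C^2$ nonlinearities if the boundary data are piecewise analytic. When the boundary penalty is integrated exactly, it holds for generic boundary data and can fail for special data.

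## 1 Introduction

Nonlinear PDEs describe fluid flow, phase separation and reaction fronts, and most of them must be solved numerically. Physics-informed neural networks (PINNs) [2] and the Deep Ritz method [3] do this by minimizing a residual or an energy over a neural network. For a nonlinear equation the loss is generally nonconvex, even if only the output layer is trained. It is therefore not clear whether training converges, how fast, or to what.

Zhao and Luo [1] gave an answer that needs neither large width nor any structure in the equation. Their Theorem 3 concerns two-layer tanh networks with a frozen random inner layer. If the boundary contains a flat piece, the loss is almost surely coercive, and the Łojasiewicz inequality gives convergence to a critical point. The rate is $t^{-\epsilon/(1-2\epsilon)}$ for an unknown exponent $\epsilon$, and is guaranteed to be exponential only when $\epsilon=1/2$. The argument requires an analytic loss. It does not cover a ball, and it leaves open both networks with more than three layers and the behavior near saddle points.

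We improve that theorem in each of these respects. Let $m$ be the number of trainable weights and $n$ the number of boundary collocation points. Our contributions are the following.

(i) The loss is almost surely coercive on every bounded domain, at every depth and width (Theorem 1).

(ii) For every fixed problem, the sampled loss almost surely has only nondegenerate critical points. Thus $\epsilon=1/2$, training converges exponentially, and almost every start leads to a strict local minimizer. This needs $n\ge m$ for polynomial equations, and $n\ge 2m$ for analytic equations or for $C^2$ equations with piecewise analytic boundary data. The exactly integrated loss has the same property for generic boundary data (Theorem 2).

(iii) The threshold $m$ cannot be lowered, and genericity cannot be dropped for the exactly integrated loss (Proposition 4).

Section 2 discusses earlier work. Section 3 gives the setting and two supporting results. Section 4 contains the main theorems, Section 5 the counterexamples, and Section 6 the conclusion. Longer proofs are in the appendices.

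## 2 Related works

**Training of neural PDE solvers.** Neural tangent kernel arguments give zero training loss for wide networks and linear equations [1, 4, 5]. Sirignano, Spiliopoulos and Cohen [6] prove convergence to the solution of semilinear elliptic equations with bounded nonlinearities, as width and time tend to infinity. Our results are complementary: the width is fixed, the equation may have any type and order, and the limit is a local minimizer. If the inner layers are trained too, the parameters can escape to infinity [7, 8].

**Independence of neurons.** The idea of obtaining coercivity from linear independence on the boundary is due to Zhao and Luo. They also treat three-layer networks, using [9], and a sampled loss. Both extensions assume Dirichlet conditions and a flat piece of boundary. We need a stronger property, namely algebraic independence on every boundary set of positive measure.

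**Morse losses and saddle points.** A generic linear perturbation makes a function Morse, by Sard's theorem. Related results for networks use generic regularizers [10] or random targets [11], and case (G) of Theorem 2 is of this classical kind. Mei, Bai and Montanari [12] transfer the Morse property from a population risk to a large sample. Our results for the sampled loss perturb neither the equation nor the data, and the population loss may be degenerate. The dimension count in Appendix D follows Sontag [13] and the finite witness theorem of [14]. Saddle avoidance for proximal iterations is known for steps below the inverse Lipschitz constant of the gradient [15, 16]. We use the classical cone argument of stable manifold theory, in a form that allows every step size.

## 3 Setup and supporting results

### 3.1 Problem setting

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded and open. We consider the scalar problem
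$$
\mathcal Lu=f\ \text{ in }\Omega,\qquad \mathcal Bu:=\alpha u+\beta(y)\cdot\nabla u=g\ \text{ on }\partial\Omega .
$$
Here $\alpha\in\mathbb R$, and $\beta$ is a bounded Borel vector field that vanishes nowhere if $\alpha=0$. This covers Dirichlet, Neumann and Robin conditions. Let $\sigma$ be any Borel probability measure on $\partial\Omega$ without atoms, such as normalized surface measure on all or part of the boundary. The datum $g\in L^2(\sigma)$ is a Borel function.

The network has $L\ge1$ hidden layers of arbitrary widths, the last of width $m$:
$$
h^0(x)=x,\qquad h^l=\tanh(W^lh^{l-1}+b^l),\qquad u_a=a\cdot h^L .
$$
The inner parameters $\theta=(W^l,b^l)_{l\le L}$ are drawn from any law with a Lebesgue density and then frozen. Only $a\in\mathbb R^m$ is trained. We write $\psi=\mathcal Bh^L:\partial\Omega\to\mathbb R^m$, so that $\mathcal Bu_a=a\cdot\psi$.

For $\lambda>0$, the integrated and sampled losses are
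$$
\mathcal J(a)=\mathcal J_\Omega(a)+\lambda\int(a\cdot\psi-g)^2\,d\sigma,\qquad
\mathcal J_n(a)=\mathcal J_\Omega(a)+\frac\lambda n\sum_{j=1}^n\big(a\cdot\psi(y_j)-g(y_j)\big)^2 .
$$
The interior term $\mathcal J_\Omega$ may be the PINN residual $\int_\Omega(\mathcal Lu_a-f)^2dx$, a Deep Ritz energy, or a quadrature of either. It depends measurably on $\theta$ and on any interior points. The points $y_j$ are i.i.d. with law $\sigma$, independent of $(\theta,\mathcal J_\Omega)$.

**Assumption 1 (Interior term).** Almost surely, $\mathcal J_\Omega\in C^2(\mathbb R^m)$ and $\liminf_{|a|\to\infty}\mathcal J_\Omega(a)/|a|^2\ge0$.

The growth condition is automatic for PINNs. It also holds for energies that are bounded below apart from a linear source term. A lower bound of this kind is implicit in [1].

The following property of tanh networks is proved in Appendix A.

**Lemma 1 (Algebraic independence).** *For Lebesgue-almost every $\theta$, every nonzero polynomial $P$ on $\mathbb R^m$ satisfies $\sigma\{y:P(\psi(y))=0\}=0$.*

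### 3.2 A general convergence result

**Definition 1 (Coercive and Morse functions).** A function $J\in C^2(\mathbb R^m)$ is *coercive* if $J(a)\to\infty$ as $|a|\to\infty$. It is *Morse* if every critical point is nondegenerate, that is, has an invertible Hessian.

We study the gradient flow $a'=-\nabla J(a)$ and implicit gradient descent (IGD) with step $\eta>0$:
$$
a^{k+1}\in\operatorname*{argmin}_a\Big\{\eta J(a)+\tfrac12|a-a^k|^2\Big\}. \tag{1}
$$
Any minimizer may be chosen, and each satisfies $a^{k+1}=a^k-\eta\nabla J(a^{k+1})$.

**Proposition 1 (Convergence for coercive Morse functions).** *Let $J$ be coercive and Morse, and let $\eta>0$.*

*(a) Every gradient flow trajectory and every IGD sequence converges exponentially fast to a critical point $a^*$.*

*(b) For Lebesgue-almost every starting point, the smallest eigenvalue $\rho_*$ of $\nabla^2J(a^*)$ is positive, and for each $0<\rho<\rho_*$,*
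$$
|a(t)-a^*|=O(e^{-\rho t}),\qquad |a^k-a^*|=O\big((1+\eta\rho)^{-k}\big).
$$

The limit may depend on the method used. The proof is in Appendix B.

## 4 Convergence for nonlinear PDEs

We now show that the boundary term supplies both hypotheses of Proposition 1.

### 4.1 Coercivity from an arbitrary boundary

**Theorem 1 (Almost sure coercivity).** *Under Assumption 1, $\mathcal J$ is almost surely coercive, and so is $\mathcal J_n$ for $n\ge m$. If $\mathcal J_\Omega$ is real analytic, gradient flow and IGD on these losses converge to a critical point from every start.*

*Proof.* By Lemma 1, the law of $\psi$ almost surely gives no mass to any hyperplane. Hence $\int\psi\psi^{\mathsf T}d\sigma$ is positive definite. Also, for $j\le m$, the vector $\psi(y_j)$ almost surely avoids the span of its predecessors. In both cases the boundary term is at least $c|a|^2-C$ with $c>0$, and Assumption 1 gives coercivity.

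Both dynamics decrease the loss and therefore stay bounded. For a real analytic function that is bounded below, bounded gradient trajectories and bounded sequences (1) converge to a critical point [17, 18]. ∎

This already contains Theorem 3 of [1], since the Łojasiewicz rates stated there use only coercivity and analyticity.

### 4.2 Nondegeneracy from boundary sampling

The Morse property does not follow from a generic linear perturbation, because for $g=0$ the penalty has no linear term. Moreover, $\psi(y)$ typically lies in a set of dimension much smaller than $m$, and $g$ need not be differentiable. We use the following property in place of a density.

**Definition 2 (Algebraically diffuse laws).** A probability measure $\mu$ on $\mathbb R\times\mathbb R^m$ is *algebraically diffuse* if every polynomial $P$ satisfies
$$
\mu\{(G,X):P(G,X)=0,\ P(G,\cdot)\not\equiv0\}=0 .
$$

**Proposition 2 (Independence over the data).** *Fix $g$. For Lebesgue-almost every $\theta$, the law of $(g(y),\psi(y))$ under $\sigma$ is algebraically diffuse.*

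The proof is in Appendix C. For nonanalytic equations we need one more notion.

**Definition 3 (Piecewise analytic data).** A measure is *analytically parametrized* if it is a countable sum of images, under real analytic maps, of absolutely continuous measures on open Euclidean balls of positive dimension. The boundary data are *piecewise analytic* if the law of $(y,\beta(y),g(y))$ under $\sigma$ is analytically parametrized.

Examples are Robin conditions on polytopes, balls and space-time cylinders over them, with surface measure and piecewise analytic $g$.

**Proposition 3 (Random squares remove degeneracy).** *Let $(\gamma_j,X_j)_{j\le n}$ be i.i.d. with an algebraically diffuse law $\mu$, and let $I\in C^2(\mathbb R^m)$ be fixed. The function*
$$
F(a)=I(a)+\tfrac12\sum_{j=1}^n(X_j\cdot a-\gamma_j)^2
$$
*is almost surely Morse in each of these cases:*

- *$I$ is a polynomial and $n\ge m$;*
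- *$I$ is real analytic and $n\ge2m$;*
- *$\mu$ is analytically parametrized and $n\ge2m$.*

The proof is in Appendix D. We can now state the main result.

**Theorem 2 (Almost sure exponential convergence).** *Let Assumption 1 hold. Let the domain, the depth, the widths and $\lambda,\eta>0$ be arbitrary. Consider any one of the following cases.*

- *(P) The loss is $\mathcal J_n$, the term $\mathcal J_\Omega$ is a polynomial, and $n\ge m$.*
- *(A) The loss is $\mathcal J_n$, the term $\mathcal J_\Omega$ is real analytic, and $n\ge2m$.*
- *(S) The loss is $\mathcal J_n$, the boundary data are piecewise analytic, and $n\ge2m$.*
- *(G) The loss is $\mathcal J$, and $g$ is a Gaussian element of $L^2(\sigma)$, independent of $(\theta,\mathcal J_\Omega)$, with any mean and any injective covariance operator.*

*Then, almost surely:*

*(i) the loss is coercive and Morse;*

*(ii) gradient flow and IGD converge exponentially fast from every starting point;*

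*(iii) from Lebesgue-almost every starting point, the limit is a local minimizer with positive definite Hessian, and the rates of Proposition 1(b) hold.*

*Proof.* By Theorem 1 and Proposition 1, only the Morse property remains. Its failure for a loss $J$ is the measurable event
$$
\bigcup_{R\in\mathbb N}\Big\{\min_{|a|\le R}\big(|\nabla J(a)|+|\det\nabla^2J(a)|\big)=0\Big\},
$$
so we may condition on $(\theta,\mathcal J_\Omega)$.

In the first three cases, the law $\mu$ of $(g,\psi)$ is algebraically diffuse by Proposition 2. In case (S) it is also analytically parametrized, because $(g,\psi)$ is an analytic function of $(y,\beta,g)$. Apply Proposition 3 with $I=n\mathcal J_\Omega/(2\lambda)$.

In case (G), write $\nabla\mathcal J=\nabla\mathcal J^0-\xi$, where $\mathcal J^0$ is the loss with zero boundary datum and $\xi=2\lambda\int g\psi\,d\sigma$. The components of $\psi$ are linearly independent in $L^2(\sigma)$, so $\xi$ is a nondegenerate Gaussian vector. By Sard's theorem, it is almost surely a regular value of the $C^1$ map $\nabla\mathcal J^0:\mathbb R^m\to\mathbb R^m$. This says that $\mathcal J$ is Morse. ∎

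**Remark 1 (Equations covered).** In (P), (A) and (S), the data $f$ and $g$ are fixed and may vanish. Case (P) covers PINNs for every equation that is polynomial in $u$ and its derivatives, with bounded coefficients and source. Examples are the Burgers, Allen–Cahn, Fisher–KPP, Korteweg–de Vries and Monge–Ampère equations. Case (A) adds the sine-Gordon and Bratu equations. Cases (S) and (G) cover the $p$-Laplace energy for every real $p\ge2$, which need not give an analytic loss.

**Remark 2 (Local and global minima).** The theorem does not assert that the limit is a global minimizer. However, each sublevel set contains only finitely many critical points. There is therefore a $\Delta>0$ such that every start with loss less than $\Delta$ above the minimum converges to a global minimizer.

## 5 Sharpness

The following examples are verified in Appendix E.

**Proposition 4 (Failure of exponential convergence).** *Fix any depth, any widths and any $\lambda>0$.*

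*(a) Let $1\le n<m$, $\mathcal Lu=u^2$ and $f=g=0$, with the interior residual integrated exactly. Almost surely, the only critical point of $\mathcal J_n$ is $0$, and it is degenerate. From a nonempty open set of starts, gradient flow satisfies $|a(t)|\ge c(1+t)^{-1/2}$, where $c>0$ depends on the start.*

*(b) For every even $N\ge2$ there is a first-order analytic equation on the unit ball, with zero Dirichlet data, for which the following holds almost surely. Gradient flow on the integrated PINN loss $\mathcal J$ satisfies $|a(t)|\asymp t^{-1/(2N-2)}$ as $t\to\infty$, from every nonzero start. For $N=2$ the equation is polynomial.*

Part (a) shows that the threshold in (P) is exact, and that those in (A) and (S) are optimal within a factor of two. Part (b) shows that (G) cannot be extended to every $g$. By Theorem 2, sampling the boundary integral restores exponential convergence in these same examples.

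## 6 Conclusion

For random feature solvers, a sampled boundary penalty both confines the parameters and removes degenerate critical points. This gives exponential convergence to a strict local minimizer on any bounded domain and at any depth. For polynomial equations, one boundary point per trainable weight suffices, and fewer do not suffice in general. We have not bounded $\rho_*$ from below or estimated the PDE error at the limit. The exact threshold between $m$ and $2m$ for nonpolynomial equations also remains open.

## A Proof of Lemma 1

Fix a degree $D$. Let $K=\{\kappa\in\mathbb N_0^m:|\kappa|\le D\}$ and $N=|K|$. The polynomials $\prod_k(X_k+\alpha)^{\kappa_k}$, $\kappa\in K$, form a basis of the polynomials of degree at most $D$. For $y_1,\dots,y_N\in\partial\Omega$, set
$$
\Delta(\theta;y)=\det\Big[\prod_{k=1}^m(\psi_k(y_i)+\alpha)^{\kappa_k}\Big]_{i\le N,\ \kappa\in K}.
$$
This is analytic in $\theta$. We claim that it is not identically zero when the $y_i$ are distinct.

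Choose $e\in\mathbb R^d$ so that the numbers $e\cdot y_i$ are distinct and $e\cdot\beta(y_i)\ne0$ whenever $\beta(y_i)\ne0$. Let $T$ be the $(L-1)$-fold composition of $\tanh$, with $T$ the identity if $L=1$. Then $T'>0$. Using one neuron in each of the first $L-1$ layers, the network can realize
$$
h^L_k(x)=\tanh\frac{p_kT(e\cdot x)+\log\varepsilon}{2}
=-1+\frac{2\varepsilon\exp(p_kT(e\cdot x))}{1+\varepsilon\exp(p_kT(e\cdot x))}
$$
for any $p\in\mathbb R^m$ and $\varepsilon>0$. Put $\tau_i=T(e\cdot y_i)$ and $\omega_i=T'(e\cdot y_i)\,e\cdot\beta(y_i)$. The $\tau_i$ are distinct, $(\alpha,\omega_i)\ne(0,0)$, and
$$
\frac{\psi_k(y_i)+\alpha}{2\varepsilon}\longrightarrow(\alpha+p_k\omega_i)\exp(p_k\tau_i)\qquad(\varepsilon\to0).
$$

Take $p_k=s(D+1)^{k-1}$. The integers $r_\kappa=\sum_k\kappa_k(D+1)^{k-1}$ are distinct. Divide column $\kappa$ by $(2\varepsilon)^{|\kappa|}$ and let $\varepsilon\to0$. The determinant tends to
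$$
\sum_\pi\pm R_\pi(s)\exp\Big(s\sum_i r_{\pi(i)}\tau_i\Big),
$$
where $\pi$ runs over the bijections $\{1,\dots,N\}\to K$ and each $R_\pi$ is a nonzero polynomial. By the strict rearrangement inequality, exactly one $\pi$ maximizes $\sum_i r_{\pi(i)}\tau_i$. The sum is therefore nonzero for large $s$, which proves the claim.

Since $\sigma$ has no atoms, $\sigma^{\otimes N}$-almost every tuple consists of distinct points. The zero set of a nonzero analytic function is Lebesgue null. By Fubini's theorem, for almost every $\theta$ we have $\Delta(\theta;\cdot)\ne0$ almost everywhere.

Fix such a $\theta$. If a nonzero polynomial of degree at most $D$ vanishes on $\psi(A)$ for a Borel set $A$, then $\Delta(\theta;\cdot)=0$ on $A^N$. Hence $\sigma(A)=0$. Intersecting the sets of good $\theta$ over all $D$ finishes the proof. ∎

## B Proof of Proposition 1

**Part (a).** Both dynamics decrease $J$, so they remain in a compact sublevel set. Nondegenerate critical points are isolated, so this set contains finitely many of them.

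Along the flow, $\nabla J(a(t))$ is square integrable and Lipschitz in $t$, and hence tends to zero. For IGD, comparison with $a=a^k$ in (1) gives
$$
J(a^k)-J(a^{k+1})\ge\frac{|a^{k+1}-a^k|^2}{2\eta}=\frac\eta2|\nabla J(a^{k+1})|^2, \tag{2}
$$
so the steps and the gradients tend to zero. In both cases the limit set is connected and consists of critical points. It is therefore a single point $a^*$.

Let $E=J-J(a^*)\ge0$ along the trajectory. Since $\nabla^2J(a^*)$ is invertible, eventually $|\nabla J|^2\ge cE$ with $c>0$. This gives $E'\le-cE$ for the flow and, by (2), $E_k\ge(1+c\eta/2)E_{k+1}$ for IGD. Finally,
$$
\int_t^{t+1}|a'|\le E(t)^{1/2},\qquad |a^{k+1}-a^k|\le(2\eta E_k)^{1/2}.
$$
Summing these bounds proves (a).

**Part (b).** Let $a^*$ be a critical point whose Hessian $H$ has a negative eigenvalue. Work in an orthonormal eigenbasis of $H$, with eigenvalues $\rho_i$, and set
$$
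q(z)=-\sum_i\operatorname{sign}(\rho_i)z_i^2,\qquad \delta=\min_i|\rho_i|>0 .
$$
Let $U$ be a ball around $a^*$ on which $\|\nabla^2J-H\|\le\varepsilon$. Let $S$ be the set of starting points of trajectories that stay in $U$ and converge to $a^*$. Write $z$ for the difference of two such trajectories.

For the flow, $z'=-Hz+w$ with $|w|\le\varepsilon|z|$. Thus $\frac{d}{dt}q(z)\ge2(\delta-\varepsilon)|z|^2$.

For IGD, suppose that some sequence converges to $a^*$. Passing to the limit in (1) shows that $a^*$ minimizes $\eta J+\frac12|\cdot-a^*|^2$. Hence $1+\eta\rho_i\ge0$ for all $i$. We have $z^k=(\mathrm{Id}+\eta H)z^{k+1}+\eta w$ with $|w|\le\varepsilon|z^{k+1}|$. For $\varepsilon\le1$, this yields
$$
q(z^{k+1})-q(z^k)\ge\sum_i\eta|\rho_i|(2+\eta\rho_i)(z_i^{k+1})^2-C\varepsilon|z^{k+1}|^2\ge(\eta\delta-C\varepsilon)|z^{k+1}|^2,
$$
where $C$ depends only on $\eta$ and $H$.

For small $\varepsilon$, the quantity $q(z)$ is nondecreasing in both cases. It tends to zero, so its initial value is nonpositive. It follows that $S$ is the graph of a 1-Lipschitz map over a subset of the span of the eigenvectors with $\rho_i>0$. This span is a proper subspace, so $S$ is Lebesgue null.

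Every start attracted to $a^*$ by the flow lies in $\bigcup_k\varphi_k^{-1}(S)$, where the time-$k$ map $\varphi_k$ is a $C^1$ diffeomorphism onto an open set. Every start attracted by IGD lies in $\bigcup_k(\mathrm{Id}+\eta\nabla J)^{\circ k}(S)$, whichever minimizers are chosen. Both sets are null, because $C^1$ maps between open subsets of $\mathbb R^m$ send null sets to null sets. There are countably many critical points, so almost every start has a limit with positive definite Hessian.

Near such a limit, $\nabla J(a)\cdot(a-a^*)\ge\rho|a-a^*|^2$. This gives $\frac d{dt}|a-a^*|^2\le-2\rho|a-a^*|^2$ for the flow and $|a^k-a^*|\ge(1+\eta\rho)|a^{k+1}-a^*|$ for IGD. ∎

## C Proof of Proposition 2

We use three standard facts about semialgebraic sets [19, Chapters 2 and 4].

- Projections are semialgebraic and do not increase dimension.
- If all fibers of a set over $\mathbb R$ have dimension at most $k$, the set has dimension at most $k+1$.
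- A subset of $\mathbb R^N$ of dimension less than $N$ lies in the zero set of a nonzero polynomial.

Give polynomials the Euclidean norm of their coefficients. Fix a degree $D$ and $\delta>0$. For $P$ of norm one and degree at most $D$, put
$$
A(\theta,P)=\{y:P(g(y),\psi(y))=0,\ \|P(g(y),\cdot)\|\ge\delta\}.
$$
Let $\mathcal E$ be the set of $\theta$ for which $\sigma(A(\theta,P))\ge\delta$ for some such $P$. For each $y$, the defining conditions are closed in $(\theta,P)$. By the reverse Fatou lemma, $\sigma(A(\theta,P))$ is upper semicontinuous. Since $P$ ranges over a compact set, $\mathcal E$ is closed. It suffices to prove that $\mathcal E$ is null and then take the union over $D$ and $\delta=1/k$.

Write $\theta=(\theta',w)$, where $w$ denotes the last hidden layer. Two choices $w,\tilde w$ together form a last layer of width $2m$, with boundary features $(\psi,\tilde\psi)$. Call the pair *good* if every nonzero polynomial in $(\psi,\tilde\psi)$ is nonzero $\sigma$-almost everywhere. By Lemma 1 for this wider network, for almost every $\theta'$ almost every pair is good.

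Fix such a $\theta'$, and suppose that the slice $\{w:(\theta',w)\in\mathcal E\}$ has positive measure. Take an integer $M>1/\delta$. Almost every $M$-tuple from this slice is pairwise good, so we may choose one, $w_1,\dots,w_M$. Choose corresponding polynomials $P_i$ and sets $A_i=A((\theta',w_i),P_i)$ with $\sigma(A_i)\ge\delta$.

For $i\ne j$, consider the semialgebraic set
$$
\{(G,X,\tilde X):P_i(G,X)=P_j(G,\tilde X)=0,\ P_i(G,\cdot)\not\equiv0,\ P_j(G,\cdot)\not\equiv0\}.
$$
Its fibers over $G$ have dimension at most $2m-2$. Its projection to the variables $(X,\tilde X)$ therefore has dimension at most $2m-1$, and lies in the zero set of a nonzero polynomial. The features of the pair $(w_i,w_j)$ map $A_i\cap A_j$ into that zero set. Hence $\sigma(A_i\cap A_j)=0$.

It follows that $1\ge\sum_i\sigma(A_i)\ge M\delta>1$, a contradiction. Almost every slice of $\mathcal E$ is thus null, and so is $\mathcal E$. ∎

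## D Proof of Proposition 3

Let $\gamma=(\gamma_j)\in\mathbb R^n$, and let $\Psi$ be the $n\times m$ matrix with rows $X_j$. Define
$$
Q_{a,v}(G,X)=(X\cdot a-G)(X\cdot v).
$$
Then
$$
v\cdot\nabla F(a)=v\cdot\nabla I(a)+\sum_jQ_{a,v}(\gamma_j,X_j),\qquad \nabla^2F(a)=\nabla^2I(a)+\Psi^{\mathsf T}\Psi. \tag{3}
$$

### D.1 Auxiliary lemmas

**Lemma 2 (Several samples).** *For each polynomial $P$, almost surely $P(\gamma,\Psi)=0$ implies $P(\gamma,\cdot)\equiv0$.*

*Proof.* Let $P_j=P(\gamma;X_1,\dots,X_j,\cdot)$, a polynomial in the remaining rows. Condition on all samples except the $j$th. The coefficients of $P_j$ have the form $R_\kappa(\gamma_j,X_j)$ for finitely many polynomials $R_\kappa$. The condition $P_{j-1}\not\equiv0$ says that $R_\kappa(\gamma_j,\cdot)\not\equiv0$ for some $\kappa$. By Definition 2, it almost surely implies $P_j\not\equiv0$. Apply this for $j=1,\dots,n$. ∎

All manifolds below are second countable. A subset of an analytic manifold is *thin* if it is covered by countably many analytic submanifolds of smaller dimension.

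**Lemma 3 (Thin sets).**

*(a) The zero set of a nonzero analytic function on a connected analytic manifold is thin.*

*(b) If $\pi:M\to\mathbb R^N$ is analytic and $N\ge1$, then $\pi(\{\operatorname{rank}d\pi<N\})$ is thin.*

*(c) If two finite measures on Euclidean open sets vanish on thin sets, so does their product.*

*Proof.* (a) A nonzero analytic function $h$ vanishes to finite order at each point. In a chart, each zero therefore lies on one of the hypersurfaces $\{\partial^\kappa h=0,\ \nabla\partial^\kappa h\ne0\}$.

(b) Use induction on $\dim M$, the case of dimension zero being clear. Work in a connected chart, and let $r$ be the maximal rank there. If $r<N$, the constant rank theorem shows that the image of $\{\operatorname{rank}d\pi=r\}$ is thin. For any $r$, the set $\{\operatorname{rank}d\pi<r\}$ is thin, by (a) applied to a minor. Restrict $\pi$ to the submanifolds that cover this set. At points of the set, the restrictions still have rank below $N$, so the induction hypothesis applies.

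(c) A thin set is covered by countably many zero sets of analytic functions $h\not\equiv0$ on products of balls. Choose $t_2^0$ with $h(\cdot,t_2^0)\not\equiv0$. By (a), $h(t_1,\cdot)\not\equiv0$ for almost every $t_1$. Apply (a) again and use Fubini's theorem. ∎

The next lemma is the standard parametric transversality argument.

**Lemma 4 (Transversality).** *Suppose $F$ depends on a parameter $t$, and $\Phi=\nabla_aF$ is $C^1$ on an open set $O\subset\mathbb R^m\times\mathbb R^N$. Assume that $\nabla_t(v\cdot\Phi)\ne0$ on $O$ for all $v\ne0$. Then the set of $t$ for which $F$ has a degenerate critical point $a$ with $(a,t)\in O$ is Lebesgue null. If $\Phi$ is analytic, this set is thin.*

*Proof.* The matrix $D_t\Phi$ has rank $m$, so $M=O\cap\Phi^{-1}(0)$ is a manifold of dimension $N$. For the projection $\pi(a,t)=t$ on $M$, the kernel of $d\pi$ is $\ker\nabla_a^2F\times\{0\}$. The set in question is thus the set of critical values of $\pi$. Apply Sard's theorem for $C^1$ maps in equal dimensions, or Lemma 3(b). ∎

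### D.2 The polynomial case

First fix $\gamma$, and let the parameter be $t=\Psi$, ranging over all matrices of rank $m$. By (3),
$$
\nabla_{X_j}(v\cdot\nabla F)=(X_j\cdot v)\,a+(X_j\cdot a-\gamma_j)\,v .
$$
Suppose that all these vectors vanish for some $v\ne0$. Some $X_j\cdot v$ is nonzero, so $a$ is a multiple of $v$. The $j$th vector then equals $(2X_j\cdot a-\gamma_j)v$ for every $j$. Thus $2\Psi a=\gamma$, which forces
$$
a=a^\circ(\Psi):=\tfrac12(\Psi^{\mathsf T}\Psi)^{-1}\Psi^{\mathsf T}\gamma .
$$
Apply Lemma 4 on $O=\{a\ne a^\circ(\Psi)\}$. For Lebesgue-almost every $\Psi$, all critical points other than $a^\circ(\Psi)$ are nondegenerate.

At the remaining point, the Hessian determinant is
$$
\det\big(\nabla^2I(a^\circ(\Psi))+\Psi^{\mathsf T}\Psi\big).
$$
This is a rational function of $\Psi$. It is nonzero at $s\Psi$ for large $s$, because $a^\circ(s\Psi)=a^\circ(\Psi)/s$. Hence it is nonzero almost everywhere. Since $n\ge m$, matrices of rank below $m$ also form a null set. We conclude that, for every $\gamma$, the $\gamma$-slice of
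$$
\mathcal N=\{(\gamma,\Psi):F\text{ is not Morse}\}
$$
is Lebesgue null.

We now pass from Lebesgue measure to $\mu$. The set $\mathcal N$ is a projection of the algebraic set $\{\nabla F=0,\ \det\nabla^2F=0\}$. It is therefore semialgebraic, and membership in it is determined by the signs of finitely many polynomials $P_i(\gamma,\Psi)$.

By Lemma 2, almost surely each $P_i$ either is nonzero at the sample or satisfies $P_i(\gamma,\cdot)\equiv0$. With $\gamma$ fixed, all the signs are then constant near $\Psi$. If such a sample belonged to $\mathcal N$, its slice would contain an open set, which is impossible. Hence $\mathcal N$ has probability zero. ∎

### D.3 The remaining two cases

**Step 1: parametrizing the law.** We claim that $\mu$ is a countable sum $\sum_i(z_i)_*\nu_i$ with the following properties. Each $z_i$ is an analytic map on an open ball $U_i$ of positive dimension. Each $\nu_i$ is a nonzero finite measure on $U_i$ that vanishes on thin sets.

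If $\mu$ is analytically parametrized, this holds by definition, with absolutely continuous $\nu_i$.

In general, for $k=0,\dots,m$ in turn, choose a countable union $T_k$ of $k$-dimensional analytic submanifolds of $\mathbb R^{m+1}$ that maximizes $\mu(T_k\setminus\bigcup_{j<k}T_j)$. The maximum is attained by the union of a maximizing sequence. Put $T_{m+1}=\mathbb R^{m+1}$, and let $\mu_k$ be the restriction of $\mu$ to $T_k\setminus\bigcup_{j<k}T_j$.

By maximality, $\mu_k$ vanishes on all analytic submanifolds of dimension below $k$. Also $\mu_0=0$, since an algebraically diffuse measure has no atoms. Partition each $T_k$ into countably many Borel pieces, each contained in a coordinate ball of one of its submanifolds. Pulling back the restrictions of $\mu_k$ to these pieces proves the claim.

Thus $\mu^{\otimes n}$ is a countable sum of images of product measures, and it suffices to treat one of them. After relabeling, we have $\nu=\nu_1\otimes\dots\otimes\nu_n$ and $(\gamma_j,X_j)=z_j(t_j)$.

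**Step 2: $2m$ samples give transversality.** Let $\mathcal A=(\mathbb R^m\setminus\{0\})\times S^{m-1}$, an analytic manifold of dimension $2m-1$. We show that for $\nu$-almost every $t$, no $p=(a,v)\in\mathcal A$ satisfies
$$
\nabla(Q_p\circ z_j)(t_j)=0\qquad(j=1,\dots,n). \tag{4}
$$

Fix $p\in\mathcal A$ and $c\in\mathbb R$. For every $G$, the polynomial $Q_p(G,\cdot)-c$ has the nonzero quadratic part $(X\cdot a)(X\cdot v)$. Hence $\mu\{Q_p=c\}=0$. Since $\nu_j\neq0$, the function $Q_p\circ z_j$ is not constant. By Lemma 3(a), its gradient is nonzero $\nu_j$-almost everywhere.

Now suppose that $t_1,\dots,t_{j-1}$ are fixed, and that the solutions of the first $j-1$ equations in (4) are covered by countably many connected analytic submanifolds of dimension at most $2m-j$. This is true for $j=1$. Choose one point in each submanifold. For $\nu_j$-almost every $t_j$, the analytic function
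$$
p\longmapsto|\nabla(Q_p\circ z_j)(t_j)|^2
$$
is nonzero at all the chosen points. By Lemma 3(a), the solutions of the first $j$ equations are then covered by countably many connected analytic submanifolds of dimension at most $2m-j-1$.

After $j=2m$, no solution remains. The set of $t$ for which (4) has a solution is a countable union of compact sets, and so is measurable. Fubini's theorem shows that it is $\nu$-null.

**Step 3: nonzero critical points.** Let $O$ be the open set of $(a,t)$ at which $D_t\nabla_aF$ has rank $m$. By (3) and Step 2, for $\nu$-almost every $t$ this set contains $(a,t)$ for all $a\ne0$. Apply Lemma 4 on $O$.

If $I$ is analytic, the exceptional set is thin, and hence $\nu$-null by Lemma 3(c). If $\mu$ is analytically parametrized, the exceptional set is Lebesgue null and $\nu$ is absolutely continuous. In both cases, all nonzero critical points are almost surely nondegenerate.

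**Step 4: the origin.** The polynomial $\Psi\mapsto\det(\nabla^2I(0)+\Psi^{\mathsf T}\Psi)$ is nonzero at large multiples of any matrix of rank $m$. By Lemma 2, $\nabla^2F(0)$ is almost surely invertible. ∎

## E Proof of Proposition 4

By Lemma 1, almost surely $\int(\mathcal Bu_a)^2d\sigma>0$ for all $a\ne0$. Since $u_a$ is analytic on $\mathbb R^d$, it then does not vanish identically on $\Omega$.

**Part (a).** Let $\Psi$ have rows $\psi(y_j)$. The loss is
$$
\mathcal J_n(a)=\int_\Omega u_a^4\,dx+\frac\lambda n|\Psi a|^2 .
$$
For $a\ne0$ we have $a\cdot\nabla\mathcal J_n(a)>0$. Thus $0$ is the only critical point, and $|a|$ decreases along the flow. The Hessian at $0$ has rank at most $n<m$.

Write $a=p+r$ with $p\in\ker\Psi$ and $r\perp\ker\Psi$. The quartic term has gradient $O(|a|^3)$, so
$$
\frac d{dt}\big(|r|^2-|p|^2\big)\le-c|r|^2+C|a|^4 .
$$
The right side is negative when $|r|=|p|$ and $0<|a|<\delta$, for small $\delta$. A nonzero trajectory never reaches $0$, so the open set $\{|r|<|p|,\ |a|<\delta\}$ is forward invariant. In this set, $\frac d{dt}|p|^2\ge-C'|p|^4$. Integrating gives the lower bound.

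**Part (b).** Let $\Omega$ be the unit ball, let $\sigma$ be normalized surface measure, and take $\mathcal Bu=u$ and $f=g=0$. Put
$$
s(u)=\frac{\lambda}{|\partial\Omega|}\operatorname{div}(x\,u^2).
$$
The divergence theorem gives $\int_\Omega s(u)\,dx=\lambda\int u^2d\sigma$.

For $N=2$, let $\mathcal Lu=1-s(u)/2$. For even $N\ge4$, let
$$
\mathcal Lu=\big(1-s(u)+s(u)^N/4\big)^{1/2}.
$$
The radicand is positive for $s\le1$, and is at least $1-s+s^4/4\ge1/4$ for $s\ge1$. The operator is therefore analytic.

In both cases the integral of $-s(u)$ cancels the boundary penalty, leaving
$$
\mathcal J(a)=|\Omega|+V(a),\qquad V(a)=\tfrac14\int_\Omega s(u_a)^N\,dx .
$$
The polynomial $V$ is homogeneous of degree $2N$. It is positive for $a\ne0$, because $\int_\Omega s(u_a)\,dx>0$. Euler's identity gives
$$
\frac d{dt}|a|^2=-4N\,V(a)\asymp-|a|^{2N}.
$$
Integrating yields $|a(t)|\asymp t^{-1/(2N-2)}$. ∎
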